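# Short Space–Time Codes at High SNR: The Exact Rayleigh Diversity–Multiplexing Tradeoff for All Antenna Numbers, Outside One Short Rate Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal codes for one block of i.i.d. Rayleigh fading with $m$ transmit antennas, $n$ receive antennas, and channel knowledge at the receiver only. The blocklength $T$ is fixed, the signal-to-noise ratio (SNR) tends to infinity, and the codebook grows as a power of the SNR. For $T\ge m$, the optimal error exponent is known to be the outage curve of Zheng and Tse. We treat the remaining case $T<m$ and find a curve with up to three parts: the $T\times n$ outage curve stretched by the factor $m/T$, a line of slope $-T$, and the $m\times n$ outage curve. We prove that this curve is always achievable. We also prove that it is optimal for all $m$, $n$, $T<m$ and all rates, with one possible exception. The exception is an interval of multiplexing gains of length less than one, which can occur only if $m\ge n+2$, $n\ge5$, $T\ge6$, and $m+n+T$ is even. There the exponent is determined to within less than one. The converse applies to arbitrary codebooks and is strictly stronger than the outage bound below a critical rate.

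**Index Terms:** Converse bounds, diversity–multiplexing tradeoff, finite blocklength, high-SNR asymptotics, space–time codes.

## I. Introduction

When the blocklength is fixed and the codebook grows with the SNR $\gamma$, channel coding becomes a geometric problem in a space of fixed dimension. Zlatanov [1] compared random spherical codes with Shannon's cone converse [2] in this regime. He found a reliability threshold beyond which the two bounds stay apart even as the blocklength grows, and noted that the gap does not reveal which bound is loose. On a multiple-antenna fading channel, the same regime defines the diversity–multiplexing tradeoff. For short blocks, a gap of the same kind appears there in the exponent of the error probability. This paper asks what the best codes achieve inside that gap.

Let $d_{m,n}$ be the piecewise-linear function through the points $(i,(m-i)(n-i))$, $0\le i\le\min\{m,n\}$, extended by zero to the right. Zheng and Tse [3] showed that a code with $\gamma^{Tr}$ codewords has error probability at least $\gamma^{-d_{m,n}(r)+o(1)}$. They also showed that random codes attain this outage bound if $T\ge m+n-1$. For shorter blocks they gave random-coding and expurgated bounds, which in general do not meet it. Elia, Kumar, Pawar, Kumar, and Lu [4] attained the outage bound for every $T\ge m$, using division-algebra lattices with the nonvanishing determinants introduced in [5]; see also [6]. For $T<m$, the outage bound is tight at high rates [3], and the line $n(1-r/m)$ is familiar for $T=1$ and $n\ge m$. We know of no published determination of the curve for general $T<m$.

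For $T<m$, define

$$
D(r)=\min\Big\{d_{m,n}(t)+T(t-r):\ r\le t\le m-T+\frac{Tr}{m}\Big\}.\tag{1}
$$

Without the upper limit on $t$, this is the random-coding exponent. Put

$$
k=\min\Big\{T,\Big\lfloor\frac{T+n-m}{2}\Big\rfloor^{+}\Big\},\qquad \ell=T-k,\qquad j=m-\ell ,
$$

and define the exceptional interval

$$
\mathcal E=\Big(j-\frac{m-n+1-k}{T},\ j\Big)\quad\text{if $m+n+T$ is even and }2\le k\le m-n,\tag{2}
$$

with $\mathcal E=\emptyset$ otherwise. Our main result is that the least error probability with $\lceil\gamma^{Tr}\rceil$ codewords is

$$
\gamma^{-D(r)+o(1)}\qquad\text{for }0<r<\min\{m,n\},\ r\notin\mathcal E.\tag{3}
$$

Random coding is therefore strictly suboptimal for $r<km/T$, and the outage bound is strictly loose for $r<j$ outside $\mathcal E$. On $\mathcal E$ we prove achievability but not the matching converse.

The codes that improve on random coding are cut-and-project sets. We take the lattice of [4], keep the points whose last $m-T$ columns lie in a bounded window, and delete those columns. Their union bound is a shifted inverse determinant sum of the type studied in [7], which we estimate by a packing argument.

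The converse has two halves. The first shows that every codebook contains many pairs whose difference is nearly of low rank. It starts from the pigeonhole argument behind the rank-metric Singleton bound [8], [9] and adds a stopping-time argument of Calderón–Zygmund type. The second half shows that the error events of these pairs cannot overlap heavily. This is the usual obstacle in distance-distribution converses below the critical rate; see, for example, [10]. We overcome it with a matrix version of the high–low Fourier method of Guth, Solomon, and Wang [11], and with a Kruskal–Katona-type shadow bound obtained from Finner's inequality [12].

Section II sets up the model and expresses errors as collisions. Section III proves achievability, and Section IV proves the converse. Section V combines them, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

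## II. Model and Collision Representation

This section defines the channel and turns a small error probability into a geometric property of the codebook.

### A. Channel, codebooks, and ML decoding

Fix integers $m,n\ge1$ and $1\le T<m$. The channel is

$$
Y=HX+Z,\qquad X\in\mathbb C^{m\times T},
$$

where $H\in\mathbb C^{n\times m}$ and $Z\in\mathbb C^{n\times T}$ have independent $\mathcal{CN}(0,1)$ entries. Only the receiver knows $H$. A codebook consists of $M$ equiprobable matrices whose average squared Frobenius norm $\|X\|^2$ is at most $T\gamma$. Decoding is maximum likelihood (ML), with ties broken uniformly. For $0<r<\min\{m,n\}$, let $P^*(r,\gamma)$ be the infimum of the average error probability over codebooks with $M=\lceil\gamma^{Tr}\rceil$.

We use two results of [3]. For a standard complex Gaussian $a\times b$ matrix $G$ and $t>0$,

$$
\mathbb P\{\det(I+\gamma GG^*)\le\gamma^t\}=\gamma^{-d_{a,b}(t)+o(1)}.\tag{4}
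$$

For every blocklength,

$$
P^*(r,\gamma)\ge\gamma^{-d_{m,n}(r)+o(1)}.\tag{5}
$$

Put $z_0=(m-n)^+$ and $\varphi(z)=d_{m,n}(m-z)$ for $z_0\le z\le m$. Then $\varphi(z_0)=0$, and $\varphi$ has slope $n-m+2a-1$ on $[a-1,a]$ for integers $a>z_0$. Comparing values at the integers gives

$$
\varphi(z)+(m-T)z=d_{T,n}(T-z),\qquad z_0\le z\le T.\tag{6}
$$

The convex function $d_{m,n}(t)+Tt$ is minimized at $t=\min\{j,n\}$. Hence (1) and (6) give

$$
D(r)=\begin{cases}
d_{T,n}(Tr/m), & r\le km/T,\\
(n-k)\ell+km-Tr, & km/T\le r\le j,\\
d_{m,n}(r), & r\ge j.
\end{cases}\tag{7}
$$

All statements below are for sufficiently large $\gamma$. Constants $c,C>0$ do not depend on $\gamma$ or on the codebook, and $A\lesssim B$ means $A\le C(\ln\gamma)^CB$. These constants may depend on a small fixed $\epsilon>0$, but the constant in $O(\epsilon)$ does not. Point sets have at most $2\gamma^{mT}$ elements and are labeled, so repeated points count separately. We write $\Pi_W$ for the orthogonal projection onto $W$.

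### B. Collisions and clusters

Let $U=(u_1,\dots,u_m)$ be a Haar-distributed unitary matrix. For $0\le z\le m$, define the random norm

$$
|\Delta|_z^2=\sum_{i=1}^m\gamma^{-\kappa_i}\|u_i^*\Delta\|^2,\qquad \kappa_i=\min\{1,(z-i+1)^+\}.
$$

It describes a channel in which $z$ transmit dimensions have faded, and its unit ball has volume $C\gamma^{Tz}$. For an integer $a$, the norm $|\cdot|_a$ depends only on $K_a=\operatorname{span}(u_1,\dots,u_a)$.

A codeword *$z$-collides* if another codeword lies within $|\cdot|_z$-distance $2$ of it. A set $\mathcal C$ is *$d$-reliable* if its Frobenius diameter is at most $\sqrt\gamma/8$ and

$$
\mathbb P\{X\ z\text{-collides in }\mathcal C\}\le\gamma^{\varphi(z)-d}\qquad\text{for all }X\in\mathcal C,\ z_0\le z\le m.\tag{8}
$$

Subsets inherit this property.

**Proposition 1 (Errors dominate collisions).** *Let $\eta>0$. A codebook of size $M$ with error probability at most $\gamma^{-d-\eta}$ contains a $d$-reliable subset of size at least $cM$.*

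*Proof.* At least half of the codewords have both energy at most $4T\gamma$ and conditional error probability at most $4\gamma^{-d-\eta}$. A fixed fraction of these form a set $\mathcal C$ of diameter at most $\sqrt\gamma/8$.

Write $H^*H=U\operatorname{diag}(\lambda_1,\dots,\lambda_m)U^*$, with $U$ Haar and independent of $\lambda_1\le\dots\le\lambda_m$. The first $z_0$ eigenvalues vanish. The others have density proportional to $\prod_i\lambda_i^{|m-n|}e^{-\lambda_i}\prod_{i<i'}(\lambda_i-\lambda_{i'})^2$. Integrating over $\lambda_i\in4^{i-m}\gamma^{-\kappa_i}[\frac12,1]$, $i>z_0$, shows that the event $\{\lambda_i\le\gamma^{-\kappa_i}\text{ for all }i\}$ has probability at least $c\gamma^{-\varphi(z)}$, uniformly in $z$.

On this event $\|H\Delta\|\le|\Delta|_z$. A transmitted codeword that $z$-collides is then decoded incorrectly with probability at least a constant. This proves (8). ∎

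For any Euclidean norm, a *cluster* is a set of diameter at most $1$. Let $R(S;L)$ be the largest number of points of $S$ covered by disjoint clusters in $S$, each of size at least $L$. For the norm $|\cdot|_z$ we write $R_z(S;L)$. Thus $R_z$ counts colliding codewords, whereas $L\,R_z$ measures the colliding pairs of multiplicity $L$.

## III. Achievable Diversity

We first construct tall matrices with a large minimum determinant.

**Proposition 2 (Cut-and-project codes).** *For every $M\ge2$ there are $M$ matrices in $\mathbb C^{m\times T}$ with $\|X\|^2\le\gamma$ whose differences satisfy*

$$
\det(\Delta^*\Delta)\ge c\,\gamma^TM^{-1/m}.\tag{9}
$$

*Proof.* By [4, Secs. II-D and III], there is a lattice of rank $2m^2$ in $\mathbb C^{m\times m}$ whose nonzero elements have $|\det|\ge1$. Consider the set of matrices $[X\ X']$, where $X$ has $T$ columns, $\|X\|\le A$, and $\|X'\|\le1$. Its volume is $cA^{2mT}$. For $A=CM^{1/(2mT)}$, averaging shows that it contains at least $M$ points of some translate of the lattice.

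A difference $[\Delta\ \Delta']$ of two such points satisfies, by Fischer's inequality,

$$
1\le\det(\Delta^*\Delta)\det(\Delta'^*\Delta')\le4^{m-T}\det(\Delta^*\Delta).
$$

Keep the blocks $X$ and scale them by $\sqrt\gamma/A$. ∎

**Theorem 1 (Achievability).** *For $T<m$ and every $0<r<\min\{m,n\}$,*

$$
P^*(r,\gamma)\le\gamma^{-D(r)+o(1)}.
$$

*Proof.* See Appendix A. ∎

The pairwise error probability depends only on the singular values of $\Delta$, so it is unchanged when the code is transposed. The transposed code uses $T$ antennas for $m$ channel uses at multiplexing gain $Tr/m$. This explains the first line of (7).

## IV. Converse Below the Critical Multiplexing Gain

The converse compares a lower and an upper bound on the number of colliding pairs. We begin with codewords that have no more columns than there are faded dimensions. In that case the union bound has the correct order for every codebook.

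**Proposition 3 (Collisions under a random projection).** *Let $g,t\ge1$ be integers with $g+t\le m$. Let $S\subset\mathbb C^{m\times t}$ have diameter at most $\sqrt\gamma$ and satisfy $2\le|S|\le2\gamma^{gt}$. If $W\subset\mathbb C^m$ is a uniformly random subspace of codimension $g$, then*

$$
\mathbb E\,\#\big\{X\in S:\ \|\Pi_{W^\perp}(X'-X)\|\le\tfrac18\text{ for another }X'\in S\big\}\gtrsim|S|^2\gamma^{-gt}.
$$

*Proof.* See Appendix C. ∎

With fewer faded dimensions, the forced pairs may gather in large clusters. Define

$$
b(z)=\sum_{i<i'\le T}(\kappa_i-\kappa_{i'}),\qquad 0\le z\le T.
$$

This function is piecewise linear with slopes less than $T$, and $b(\ell)=k\ell$.

**Proposition 4 (Forced clusters).** *Fix $0<z\le T$ and $y>0$. Let $\mathcal C$ have diameter at most $\sqrt\gamma/8$ and size at least $\gamma^{m(T-z)+y}$. Then some integer $L$ with $2\le L\le3\gamma^{b(z)}$ satisfies*

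$$
L\,\mathbb ER_z(\mathcal C;L)\gtrsim|\mathcal C|\gamma^{-\zeta}\tag{10}
$$

*with $\zeta=(m-T)z$. If $z$ is an integer and $y<(m-T)z$, the same holds with $\zeta=(m-T)z-y$.*

*Proof.* See Appendix C. ∎

The next result is the main step. It shows that large clusters contribute no more pairs than (8) permits for isolated collisions.

**Proposition 5 (Scarcity of clusters).** *Let $k\ge1$, and let $\mathcal C$ be $d$-reliable with $d>\varphi(\ell)$. If $m+n+T$ is even and $k\ge2$, assume also that*

$$
d-\varphi(\ell)\ge m-n+1-k.\tag{11}
$$

*For every small $\epsilon>0$ there is $\mathcal C'\subset\mathcal C$ with $|\mathcal C'|\ge|\mathcal C|/2$ such that*

$$
L\,\mathbb ER_z(\mathcal C';L)\le|\mathcal C|\gamma^{\varphi(z)-d+O(\epsilon)}\qquad\text{for }\ell\le z\le T,\ 2\le L\le3\gamma^{b(z)}.\tag{12}
$$

*Proof.* See Appendices D and E. ∎

**Theorem 2 (Converse).** *For $T<m$, $0<r<\min\{m,n\}$, and $r\notin\mathcal E$,*

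$$
P^*(r,\gamma)\ge\gamma^{-D(r)+o(1)}.
$$

*Proof.* For $r\ge j$ this is (5). Let $r<j$ and suppose the claim fails. By Proposition 1, along a sequence $\gamma\to\infty$ there are $d$-reliable sets $\mathcal C$ with $c\gamma^{Tr}\le|\mathcal C|\le2\gamma^{Tr}$, for a fixed $d>D(r)$.

If $k=0$, apply Proposition 3 with $t=T$, $g=\min\{j,n\}$, and $W=K_{m-g}$. The points it counts $(m-g)$-collide. Hence (8) gives $d\le d_{m,n}(g)+T(g-r)=D(r)$, a contradiction.

Now let $k\ge1$. By (1), $d>D(r)\ge\varphi(\ell)+T(j-r)$. Since $r\notin\mathcal E$, the hypotheses of Proposition 5 hold. Apply Proposition 4 to the resulting set $\mathcal C'$, with the following parameters.

- If $r\le km/T$, take $z=T-Tr/m+\epsilon$, $y=\epsilon$, and $\zeta=(m-T)z$.
- If $km/T<r<j$, take $z=\ell$, $y=Tr-km-\epsilon$, and $\zeta=T(j-r)+\epsilon$.

In both cases (10) and (12) give $d\le\varphi(z)+\zeta+O(\epsilon)$. By (6) and (7), the right side is $D(r)+O(\epsilon)$. This is a contradiction for small $\epsilon$. ∎

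## V. Exact Tradeoff and Residual Gap

Theorems 1 and 2 together prove (3).

**Corollary 1 (Short-block tradeoff).** *Let $T<m$ and $0<r<\min\{m,n\}$. If $r\notin\mathcal E$, then*

$$
\lim_{\gamma\to\infty}\frac{-\ln P^*(r,\gamma)}{\ln\gamma}=D(r).
$$

*This holds for every such $r$ if $n\ge m-1$, or $n\le4$, or $T\le5$, or $m+n+T$ is odd. If $r\in\mathcal E$, all limit points lie in $[D(r),\,D(r)+j-r]$, and $j-r<1$.*

*Proof.* If $\mathcal E\ne\emptyset$, then $m-n\ge k\ge2$, $T=2k+m-n\ge6$, and $n=m-T+2k\ge5$. In that case $\mathcal E\subset(j-1,j)$, where $d_{m,n}$ has slope $-(T+1)$. Also $\mathcal E\subset(km/T,j)$, where $D$ has slope $-T$. So $d_{m,n}(r)-D(r)=j-r$ on $\mathcal E$, and (5) gives the last claim. ∎

We have not determined the exponent on $\mathcal E$. The restriction enters only through (11), which is used once, in Appendix E-B.

## VI. Numerical Examples

The table lists the corner points of $D$. It also compares $D(1)$ with the unexpurgated random-coding exponent and the outage exponent at $r=1$. In every row $\mathcal E$ is empty, so the whole curve is exact.

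| $(m,n,T)$ | Corner points of $D$ | Random coding | $D(1)$ | Outage |
|---|---|---|---|---|
| $(3,3,2)$ | $(0,6),(\frac32,2),(2,1),(3,0)$ | $3$ | $10/3$ | $4$ |
| $(4,2,2)$ | $(0,4),(2,0)$ | $2$ | $2$ | $3$ |
| $(4,3,3)$ | $(0,9),(\frac43,4),(2,2),(3,0)$ | $5$ | $21/4$ | $6$ |
| $(4,4,3)$ | $(0,12),(\frac43,6),(3,1),(4,0)$ | $7$ | $15/2$ | $9$ |
| $(5,8,3)$ | $(0,24),(\frac53,14),(\frac{10}3,6),(5,0)$ | $12$ | $18$ | $28$ |

The low-rate corners occur at multiples of $m/T$, which need not be integers. These are the rates at which the Singleton bound forces the minimum rank of a difference to drop by one.

## VII. Conclusion

For blocks shorter than the number of transmit antennas, the optimal Rayleigh tradeoff is given by (7), except possibly on the short interval (2). At high rates it is the outage curve. At intermediate rates it is the random-coding line, and at low rates it is attained by cut-and-project codes with a large minimum determinant. Whether (7) is also optimal on the interval (2) remains open.

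## Appendix A: Proof of Achievability

This appendix proves Theorem 1. Given $H$, the pairwise error probability is at most $e^{-\|H\Delta\|^2/4}$.

### A. The range $r\ge km/T$

This is the random-coding argument of [3]. Draw the codewords independently and uniformly from the ball $\|X\|^2\le\gamma$. A difference has density at most $C\gamma^{-mT}e^{-\|\Delta\|^2/\gamma}$. The mean error probability is therefore at most

$$
C\,\mathbb E\min\{1,M\det(I+\gamma H^*H)^{-T}\}.
$$

Split the expectation according to the size of the determinant and use (4). The resulting exponent is $\min_{t\ge r}[d_{m,n}(t)+T(t-r)]$. It equals $D(r)$, because the upper limit in (1) is at least $\max\{r,j\}$ in this range.

### B. The range $r<km/T$

Put $\varrho=Tr/m$, and choose an integer $i\le k-1$ with $\varrho\in[i,i+1]$. On this interval $d_{T,n}$ has slope $-s$, where $s=T+n-2i-1\ge m$.

Use the code of Proposition 2. Let $G$ be a standard Gaussian $T\times n$ matrix and $B=\gamma^{-1}I+GG^*/4$. Since $\|\Delta\|^2\le4\gamma$,

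$$
\mathbb Ee^{-\|H\Delta\|^2/4}=\det(I+\Delta^*\Delta/4)^{-n}=\mathbb Ee^{-\|\Delta G\|^2/4}\le e^4\,\mathbb Ee^{-\|\Delta B^{1/2}\|^2}.
$$

By (9) and the arithmetic–geometric mean inequality, the points $XB^{1/2}\in\mathbb R^{2mT}$ are $\sigma$-separated, where

$$
\sigma^{2T}=c\gamma^{-\varrho}\det(I+\gamma GG^*).
$$

At most $(3t/\sigma)^{2mT}\le(3t/\sigma)^{2sT}$ of them lie within distance $t\ge\sigma$ of a given one. Integrating against $2te^{-t^2}\,dt$ gives

$$
\sum_{X'\ne X}e^{-\|(X'-X)B^{1/2}\|^2}\le C\sigma^{-2sT}.
$$

The union bound is thus at most $C\gamma^{s\varrho}\,\mathbb E\det(I+\gamma GG^*)^{-s}$. By (4) and convexity, its exponent is

$$
\min_{t\ge0}\,[d_{T,n}(t)+s(t-\varrho)]=d_{T,n}(\varrho)=D(r).\qquad∎
$$

## Appendix B: Counting Clusters

This appendix collects the elementary tools of the converse. All norms are Euclidean norms on spaces of bounded dimension.

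**Lemma 1.** *Let $\Omega\subset S$ be a union of disjoint clusters of size at least $L$, and let $0<\delta<1$.*

*(a) For $S'\subset S$, we have $|\Omega\cap S'|\le\delta|\Omega|+R(S';\delta L)$.*

*(b) Let $B$ be the unit ball, and let a second norm have unit ball $B'\subset2B$. Every cluster splits into at most $N=C\operatorname{vol}B/\operatorname{vol}B'$ clusters of the second norm. All but $\delta|\Omega|$ points of $\Omega$ lie in disjoint such clusters of size at least $\delta L/N$.*

*(c) For $\lambda\ge1$, at most $C\lambda^CR(S;L)$ points of $S$ lie within distance $\lambda$ of a cluster of size at least $L$.*

*(d) There is $\Lambda\lesssim1$ such that, for every $A>0$, at most $\Lambda R(S;A/\Lambda)$ points $X\in S$ satisfy $\sum_{X'\in S}e^{-|X-X'|^2}\ge A$.*

*Proof.* For (a), discard the clusters having less than a fraction $\delta$ of their points in $S'$. For (b), use a volume covering and discard the parts with less than a fraction $\delta/N$ of their parent cluster.

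For (c), take a maximal $1$-separated set of the points in question as centers. The ball of radius $\lambda+1$ about a center contains a cluster of size at least $L$. It also contains a cluster with a fixed fraction of the points of $S$ in the unit ball about that center. Select the larger of the two. Each enlarged ball meets at most $C\lambda^C$ others, so the selected clusters split into at most $C\lambda^C$ disjoint families. Each family covers at most $R(S;L)$ points.

For (d), points farther than $\lambda=\sqrt{\ln(3|S|)}$ from $X$ contribute less than half of the sum, because the sum is at least $1$. So the ball of radius $\lambda$ about $X$ contains at least $A/2$ points, and hence a cluster of size at least $A/(C\lambda^C)$. Apply (c). ∎

We also use the following case of Finner's inequality [12]. Let $g_1,\dots,g_s$ be independent. For each $a$-element set $J\subset\{1,\dots,s\}$, let $E_J$ be an event determined by $(g_i)_{i\in J}$ with probability at most $\pi$. Then

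$$
\mathbb P\Big(\bigcap_JE_J\Big)\le\pi^{s/a}.\tag{13}
$$

## Appendix C: Forced Collisions and Clusters

This appendix proves Propositions 3 and 4.

### A. Collisions under a random projection

Take $W=\ker G$, where $G$ is a standard Gaussian $g\times m$ matrix. Call $G$ *regular* if its singular values lie in $[\frac12,1]$. In that case $\|\Pi_{W^\perp}\Delta\|\le2\|G\Delta\|$. Let $\nu(G)$ count the points $X$ with $\|G(X'-X)\|\le1/16$ for another $X'$. It suffices to bound $\mathbb E[\nu(G);G\text{ regular}]$ from below.

Let $N(X,G,\lambda)$ count the points $X'\in S$, including $X$, with $\|G(X'-X)\|\le\lambda$. Put $\lambda_i=c_02^i$ and $w_i=4^{igt}$ for $i\ge0$. Choose $c_0\le1$ so small that a ball of radius $2\lambda_i$ in $\mathbb C^{g\times t}$ is covered by $w_i$ cubes of diameter at most $1/16$. Call $X$ *$i$-critical* for $G$ if

$$
N(X,G,2\lambda_i)\ge2w_i\qquad\text{and}\qquad N(X,G,4\lambda_i)\le2w_{i+3}.
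$$

Take a maximal set of $i$-critical points whose images under $G$ are more than $4\lambda_i$ apart. The balls of radius $2\lambda_i$ about these images are disjoint, and each contains at least $w_i$ points counted by $\nu(G)$. The balls of radius $4\lambda_i$ cover all $i$-critical points and contain at most $Cw_i$ points each. So there are at most $C\nu(G)$ $i$-critical points. Consequently,

$$
\#\{(X,X'):X\text{ is $i$-critical},\ \|G(X'-X)\|\le4\lambda_i\}\le Cw_i\,\nu(G).\tag{14}
$$

Now fix an ordered pair $X\ne X'$. Let $\Pi$ be an orthogonal projection of rank $t$ that fixes the columns of $X'-X$, and put $G'=G(I-\Pi)$. Since $m-t\ge g$, with a fixed probability $c_1>0$ we have both $\|G\|_{\rm op}\le1$ and $G'G'^*\succeq I/4$.

On this event, let $i$ be the largest index with $N(X,G',\lambda_i)\ge2w_i$. The index $0$ qualifies, because $G'(X'-X)=0$. The bound on $|S|$ gives $4^i\le\gamma$. Define

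$$
G_i=G'+\lambda_i\gamma^{-1/2}G\Pi .
$$

This matrix is regular, because $G'G'^*\preceq G_iG_i^*\preceq GG^*$. Passing from $G'$ to $G_i$ changes every distance between images of points of $S$ by at most $\lambda_i$. Hence $\|G_i(X'-X)\|\le\lambda_i$. Moreover, $X$ is $i$-critical for $G_i$, by the maximality of $i$ and the inequality $5\lambda_i\le\lambda_{i+3}$.

For each fixed $i\le\log_4\gamma$, the law of $G_i$ has density at most $(\gamma/\lambda_i^2)^{gt}=C\gamma^{gt}/w_i$ with respect to the law of $G$. Sum over these $i$ and over all pairs, and use (14). This gives

$$
c_1|S|(|S|-1)\le C(\ln\gamma)\,\gamma^{gt}\,\mathbb E[\nu(G);G\text{ regular}].\qquad∎
$$

### B. Forced clusters

Let $V=(v_1,\dots,v_T)$ be a Haar unitary $T\times T$ matrix independent of $U$, and put $W=K_T$. Say that $X$ is *hit* if its difference $\Delta$ with some other codeword satisfies

$$
\sum_{i\le T}\gamma^{-\kappa_i}\|\Delta v_i\|^2\le\frac1{16},\qquad\|\Pi_{W^\perp}\Delta\|^2\le\frac1{16}.\tag{15}
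$$

*Step 1: the expected number of hit codewords is $\gtrsim|\mathcal C|\gamma^{-\zeta}$.*

Fix $V$. The set $\mathcal C$ splits into $C\gamma^{m(T-z)}$ cells within which the first inequality of (15) holds. So at least half of the codewords share a cell with another. The corresponding difference has $\det(I+\Delta^*\Delta)\le2^T\gamma^z$, by Hadamard's inequality.

Let $\sigma_i$ be its singular values, and let $e_1,\dots,e_m$ be a basis of left singular vectors. Realize $W$ as the kernel of a standard Gaussian $(m-T)\times m$ matrix $G$. With probability at least $c\gamma^{-(m-T)z}$, both of the following hold:

- $\|Ge_i\|^2\le1/(16T(1+\sigma_i^2))$ for every $i\le T$;
- the square matrix $(Ge_i)_{i>T}$ has all singular values at least $1$.

Then $\|\Pi_{W^\perp}\Delta\|\le\|G\Delta\|\le1/4$. This gives $\zeta=(m-T)z$.

If $z$ is an integer and $y<(m-T)z$, split $\mathcal C$ instead into $C\gamma^{m(T-z)}$ cells within which the last $T-z$ columns of $XV$ vary by at most $1/8$ in norm. At least half of the codewords can be grouped into classes of size $\lfloor c\gamma^y\rfloor$, each inside one cell. Apply Proposition 3, with $t=z$ and $g=m-T$, to the first $z$ columns of $XV$ in each class. Every point it counts is hit. This gives $\zeta=(m-T)z-y$.

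*Step 2: transposition.*

Let $N(X)$ count the other codewords within $|\cdot|_z$-distance $1/2$ of $X$, and write $b=b(z)$. We claim that

$$
\mathbb E\big[\min\{N(X),\gamma^b\}\mid W\big]\ge c\,\mathbb P\{X\text{ is hit}\mid W\}.\tag{16}
$$

Given $W$, the vectors $u_1,\dots,u_T$ form a uniformly random orthonormal basis of $W$. Let $N'\le N(X)$ count the differences with $X$ that satisfy the second inequality of (15) and

$$
\sum_{i\le T}\gamma^{-\kappa_i}\|u_i^*\Delta\|^2\le\frac1{16}.
$$

The map $\Pi_W\Delta:\mathbb C^T\to W$ is square and has the same singular values as its adjoint. Thus $(\|u_i^*\Delta\|)_{i\le T}$ and $(\|\Pi_W\Delta v_i\|)_{i\le T}$ have the same conditional law. The union bound gives $\mathbb P\{X\text{ is hit}\mid W\}\le\mathbb E[N'\mid W]$. This proves (16) if $N'\le\gamma^b$ for every basis.

Otherwise, some basis $U_0$ has $N'>\gamma^b$. Consider the bases $U_0e^A$, where $A$ is skew-Hermitian and $|A_{ii'}|\le c\gamma^{-|\kappa_i-\kappa_{i'}|/2}$. They have probability at least $c\gamma^{-b}$. With $\Gamma=\operatorname{diag}(\gamma^{-\kappa_i/2})_{i\le T}$, the entries of $\Gamma A\Gamma^{-1}$ are small, so $\|\Gamma e^{-A}\Gamma^{-1}\|_{\rm op}^2\le2$. For all these bases, every difference counted at $U_0$ has $|\Delta|_z^2\le3/16$, and hence $N(X)>\gamma^b$. The left side of (16) is then at least a constant, and (16) again holds.

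*Step 3: passage to clusters.*

A point with $N(X)\ge L-1$ lies in a cluster of size at least $L$. By Lemma 1(c),

$$
\sum_X\min\{N(X),\gamma^b\}\le C\sum_{2\le L\le3\gamma^b}R_z(\mathcal C;L).
$$

Take expectations and use Steps 1 and 2. Since $\sum_{L\le3\gamma^b}1/L\lesssim1$, some $L$ satisfies (10). ∎

## Appendix D: A High–Low Inequality for Matrices

This appendix shows how clusters change when one faded direction is shortened. The dichotomy and its iteration are modeled on [11, Prop. 2.1].

Fix an integer $p\ge2$ and a set $S\subset\mathbb C^{p\times T}$. For a unit vector $u\in\mathbb C^p$ and $1\le\beta\le\alpha$, put $\Sigma=\alpha uu^*+\beta I$ and

$$
\|\Delta\|^2_{u,\alpha,\beta}=\operatorname{tr}(\Delta^*\Sigma^{-1}\Delta),\qquad
\mathcal V(\alpha,\beta)=(\det\Sigma)^T\asymp\alpha^T\beta^{(p-1)T}.
$$

The unit ball has volume proportional to $\mathcal V$. With $u$ uniform, define

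$$
\mathcal R(\alpha,\beta,\rho)=\mathbb E\,R_{u,\alpha,\beta}\big(S;\rho\,\mathcal V(\alpha,\beta)\big).
$$

This counts the points in clusters of density at least $\rho$. Put $q=\gamma^\epsilon$ and $\omega=\gamma^{\epsilon^2}$.

**Lemma 2 (One step).** *Let $\alpha\ge q\beta$ and $\mathcal R=\mathcal R(\alpha,\beta,\rho)>0$. There is $\rho'\gtrsim\rho$ for which one of the following holds.*

- *Low case: $\mathcal R(\alpha,\omega\beta,\rho')\gtrsim\mathcal R$.*
- *High case: $\mathcal R'=\mathcal R(\alpha/q,\beta,\rho')$ satisfies $\mathcal R'\gtrsim\mathcal R$ and $\rho'\mathcal R'\gtrsim(q/\omega)\rho\mathcal R$.*

*Proof.* Let $\vartheta^2=q\beta/\alpha\le1$. Take a uniform unit vector $v$, take $w$ uniform in the ball of radius $\vartheta/2$ about $v$, and put $u=w/\|w\|$. Then $u$ is uniform and $\|u-v\|\le\vartheta$. For $\xi\in\mathbb C^{p\times T}$ it follows that

$$
Q(\xi):=\frac\alpha q\|v^*\xi\|^2+\beta\|\xi\|^2\le2\alpha\|u^*\xi\|^2+3\beta\|\xi\|^2.\tag{17}
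$$

For a unit vector $e$, the conditional density of $w^*e$ given $v$ is at most $C\vartheta^{-2}$. Taking $e$ along the longest column of $\xi$ gives

$$
\mathbb E\big[e^{-\alpha\|u^*\xi\|^2/2}\mid v\big]\le\frac{C}{\alpha\vartheta^2\|\xi\|^2}=\frac{C}{q\beta\|\xi\|^2}.\tag{18}
$$

Consider the Gaussian kernels

$$
\Phi_{u,\alpha,\beta}(\Delta)=\frac{e^{-\|\Delta\|^2_{u,\alpha,\beta}}}{\mathcal V(\alpha,\beta)}
=\pi^{-pT}\int e^{-\alpha\|u^*\xi\|^2-\beta\|\xi\|^2}e^{2\mathrm i\operatorname{Re}\operatorname{tr}\xi^*\Delta}\,d\xi .
$$

Write $\Phi=\Phi_{u,\alpha,\beta}$, $\Phi^+=\Phi_{u,\alpha,\omega\beta}$, $\Phi^-=\Phi_{v,\alpha/q,\beta}$, and $\Psi=\Phi-\Phi^+$. For a kernel $F$, put $F[A,B]=\sum_{X\in A,X'\in B}F(X-X')$.

The spectral density of $\Psi$ is nonnegative, so $\Psi$ is positive semidefinite. By (17), this density is at most

$$
\pi^{-pT}\,\omega\beta\|\xi\|^2\,e^{-\alpha\|u^*\xi\|^2/2}\,e^{-Q(\xi)/4}.
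$$

The kernel with spectral density $\pi^{-pT}e^{-Q/4}$ is pointwise at most $4^{pT}\Phi^-$. Hence (18) gives, for every set $A\subset S$ that depends only on $v$,

$$
\mathbb E\big[\Psi[A,A]\mid v\big]\le C\,\frac\omega q\,\Phi^-[A,A].\tag{19}
$$

For dyadic $\sigma$, let $S_\sigma=\{X\in S:\sigma\le\Phi^-[X,S]<2\sigma\}$. These sets depend only on $v$, and $\sigma$ ranges over a fixed set of $J\lesssim1$ values. In each cluster counted by $\mathcal R$, keep only the most frequent level. Then some $\sigma$ satisfies

$$
\mathbb E\,R_{u,\alpha,\beta}\big(S_\sigma;\rho\mathcal V(\alpha,\beta)/J\big)\ge\mathcal R/J^2.\tag{20}
$$

By (17) and Lemma 1(b), a cluster counted in (20) contains a $(v,\alpha/q,\beta)$-cluster of size $\gtrsim\rho\mathcal V(\alpha/q,\beta)$. Therefore $\sigma\gtrsim\rho$.

Let $\Omega=\{X\in S_\sigma:\Phi[X,S_\sigma]\ge\rho/(eJ)\}$. By (20), $\mathbb E|\Omega|\gtrsim\mathcal R$. Let $\Omega^+\subset\Omega$ consist of the points with $\Phi^+[X,S_\sigma]\ge\frac12\Phi[X,S_\sigma]$, and put $\Omega^-=\Omega\setminus\Omega^+$. If $\mathbb E|\Omega^+|\ge\frac12\mathbb E|\Omega|$, then Lemma 1(d) gives the low case.

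Otherwise $\mathbb E|\Omega^-|\gtrsim\mathcal R$. We have

$$
\Psi[\Omega^-,S_\sigma]\ge\tfrac12\Phi[\Omega^-,S_\sigma],\qquad\Psi[\Omega^-,\Omega^-]\le\Phi[\Omega^-,S_\sigma].
$$

The Cauchy–Schwarz inequality for $\Psi$ then gives $\Psi[S_\sigma,S_\sigma]\ge\frac14\Phi[\Omega^-,S_\sigma]\gtrsim\rho|\Omega^-|$. Since $\Phi^-[S_\sigma,S_\sigma]\le2\sigma|S_\sigma|$, (19) yields

$$
\rho\mathcal R\lesssim\frac\omega q\,\sigma\,\mathbb E|S_\sigma|.
$$

Take $\rho'=\sigma/\Lambda$. Lemma 1(d) gives $\mathcal R'\gtrsim\mathbb E|S_\sigma|\ge\mathbb E|\Omega|$, and both assertions of the high case follow. ∎

**Lemma 3 (Descent).** *Fix $\delta>0$ and $p\epsilon\le\theta\le1$, and put $\alpha_0=\gamma^{1-\theta+p\epsilon}$. Suppose that each point of $S$ has probability less than $1/2$ of lying within $\|\cdot\|_{u,\alpha_0,1}$-distance $1$ of another. Then some multiple $\tau\in[0,1]$ of $\epsilon$ satisfies*

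$$
\mathbb ER_{u,\gamma,1}(S;\delta\gamma^{T\theta})\le\gamma^{-(T\theta-(T-1)\tau)^++O(\epsilon)}\,\mathbb ER_{u,\gamma^{1-\tau},1}(S;2).
$$

*Proof.* The left side is $\mathcal R_0=\mathcal R(\gamma,1,\rho_0)$, where $\rho_0\asymp\gamma^{T\theta-T}$. Assume it is positive. Apply Lemma 2 repeatedly, as long as both $\alpha\ge q\beta$ and $\rho\alpha^T>q^{(p+1)T}$. Each step divides $\alpha/\beta$ by at least $\omega$, so there are at most $\epsilon^{-2}$ steps. The final state has $\alpha=\gamma^{1-\tau}\ge\beta\ge1$ and satisfies

$$
\rho\gtrsim\rho_0,\qquad\mathcal R\gtrsim\mathcal R_0,\qquad\rho\mathcal R\gtrsim\gamma^{(1-\epsilon)\tau}\rho_0\mathcal R_0,\qquad\rho\alpha^T\gtrsim q^{pT}.\tag{21}
$$

Suppose that $\alpha<q\beta$ in the final state. Then $S$ has a subset $A$ of Frobenius diameter at most $\sqrt{2\alpha}$ and size at least $\rho\alpha^{pT}q^{-(p-1)T}$. Put $\alpha_1=\min\{\alpha,\alpha_0\}$. By (21), $\rho\alpha_1^T\gtrsim q^{pT}$. For every $u$, the set $A$ splits into at most

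$$
C\alpha^{pT}/\alpha_1^T\lesssim q^{-T}|A|
$$

clusters for the norm $\|\cdot\|_{u,\alpha_1,1}$. So for every $u$, at least half of the points of $A$ share such a cluster with another point. Averaging over $u$ contradicts the hypothesis.

Hence $\rho\alpha^T\le q^{(p+1)T}$. The second and third inequalities of (21) now give

$$
\mathcal R\ge\gamma^{(T\theta-(T-1)\tau)^+-O(\epsilon)}\mathcal R_0 .
$$

Finally, Lemma 1(b) and the last inequality of (21) give $\mathbb ER_{u,\alpha,1}(S;2)\ge\mathcal R/2$. ∎

## Appendix E: Scarcity of Clusters

This appendix proves Proposition 5.

### A. Two bounds on a single level

If $x\ge0$, $z-x/T\ge z_0$, and $L\ge\max\{2,\gamma^x\}$, then

$$
\mathbb ER_z(\mathcal C;L)\le|\mathcal C|\gamma^{\varphi(z-x/T)-d+O(\epsilon)}.\tag{22}
$$

For $x\le\epsilon$ this follows directly from (8). For $x>\epsilon$, put $z'=z-(x-\epsilon)/T$. By Lemma 1(b), at least half of the points counted by $R_z$ also $z'$-collide, and (8) applies at $z'$.

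**Lemma 4.** *Let $a$ be an integer with $z_0+1\le a\le T$ and $d>\varphi(a)$, and let $0\le\theta\le1$. Then*

$$
\mathbb ER_a(\mathcal C;2\gamma^{T\theta})\le|\mathcal C|\gamma^{-\min\{e_1,e_2\}+O(\epsilon)},
$$

*where*

$$
e_1=\min_{0\le\tau\le1}\big[d-\varphi(a-\tau)+(T\theta-(T-1)\tau)^+\big],\qquad e_2=\frac a{a-1}\big[d-\varphi(a-\theta)\big],
$$

*and $e_2=\infty$ if $a=1$.*

*Proof.* Put $p=m-a+1\ge2$. If $\theta<p\epsilon$, then $e_1\le d-\varphi(a)+O(\epsilon)$, and (8) suffices. Assume $\theta\ge p\epsilon$ and put $z_1=a-\theta+p\epsilon$.

Condition on $K=K_{a-1}$, so that $u=u_a$ is uniform in $K^\perp\cong\mathbb C^p$. For codeword differences and $0\le\tau\le1$,

$$
\|\Pi_{K^\perp}\Delta\|^2_{u,\gamma^{1-\tau},1}\le|\Delta|^2_{a-\tau}\le1+2\|\Pi_{K^\perp}\Delta\|^2_{u,\gamma^{1-\tau},1}.\tag{23}
$$

Let $B(K)$ be the set of codewords whose conditional probability of a $z_1$-collision is at least $1/2$. By (8) and Markov's inequality,

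$$
\mathbb P\{X\in B(K)\}\le2\gamma^{\varphi(z_1)-d}.\tag{24}
$$

By (23), Lemma 3 applies to the projection of $\mathcal C\setminus B(K)$ onto $K^\perp$. Sum its conclusion over the finitely many values of $\tau$, average over $K$, and use (23) and (8). This gives

$$
\mathbb ER_a\big(\mathcal C\setminus B(K);\gamma^{T\theta}/a\big)\le|\mathcal C|\gamma^{-e_1+O(\epsilon)}.\tag{25}
$$

If $a=1$, then $B(K)$ is deterministic, and it is empty by (24). The lemma follows in this case.

If $a\ge2$, realize $K_a$ as the span of independent standard Gaussian vectors $g_1,\dots,g_a$. Let $K^{(i)}$ be the span with $g_i$ omitted. Each pair $(K^{(i)},K_a)$ has the law of $(K_{a-1},K_a)$. Lemma 1(a) with $\delta=1/(2a)$ gives

$$
\tfrac12R_a(\mathcal C;2\gamma^{T\theta})\le\Big|\bigcap_{i=1}^aB(K^{(i)})\Big|+\sum_{i=1}^aR_a\big(\mathcal C\setminus B(K^{(i)});\gamma^{T\theta}/a\big).
$$

Bound the expectation of the first term by (13) and (24), and that of the sum by (25). ∎

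### B. Evaluation of the exponents

In this subsection and the next, assume $\ell\ge1$. For $0\le x\le k\ell$, put

$$
h=\lfloor x/T\rfloor,\qquad\theta=x/T-h,\qquad a=\ell-h,\qquad w=d-\varphi(\ell)+x.
$$

Then $h\le\min\{k,\ell\}-1$, so $a-1\ge(\ell-k)^+\ge z_0$. Also $w/\ell\ge h+\theta$. We claim that

$$
\mathbb ER_a(\mathcal C;2\gamma^{T\theta})\le|\mathcal C|\gamma^{-aw/\ell+O(\epsilon)}.\tag{26}
$$

Suppose first that $m+n+T$ is odd. The slopes of $\varphi$, read downward from $\ell$, are $T,T-2,\dots$. Therefore

$$
d-\varphi(a-\theta)=w-h(h-1+2\theta)\ge w-h(h+\theta)\ge aw/\ell ,
$$

and (22) proves (26).

Suppose next that $m+n+T$ is even. Then $2\ell=T+m-n$, and the slopes are $T-1,T-3,\dots$. We use Lemma 4. First,

$$
d-\varphi(a-\theta)=w-h^2-(2h+1)\theta\ge w-(h+1)(h+\theta)\ge(a-1)w/\ell ,
$$

so $e_2\ge aw/\ell$.

Since $\varphi$ is increasing, the minimum defining $e_1$ is attained at some $\tau$ with $(T-1)\tau\le T\theta$. There $e_1=w-h(h+2\tau)$. If $h=0$, this equals $aw/\ell$. If $h\ge1$, then $k\ge2$. Using $x\ge Th+(T-1)\tau$, $d>\varphi(\ell)$, and (11), we obtain

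$$
w-\ell(h+2\tau)\ge d-\varphi(\ell)+kh-(m-n+1)\tau\ge0 .
$$

Thus $e_1\ge w-hw/\ell=aw/\ell$, and (26) is proved.

### C. The level $z=\ell$

Let $x$ range over the multiples of $\epsilon$ in $[0,k\ell]$, with $h,\theta,a,w$ as above. Let $F_x(K_a)$ be the set of codewords lying in some $|\cdot|_a$-cluster of size at least $2\gamma^{T\theta}$. By (26), Lemma 1(c), and Markov's inequality, there is a set $\mathcal C'$ containing at least half of $\mathcal C$ such that

$$
\mathbb P\{X\in F_x(K_a)\}\le\gamma^{-aw/\ell+O(\epsilon)}\tag{27}
$$

for all $X\in\mathcal C'$ and all these $x$.

For $2\le L<\gamma^\epsilon$, the bound (12) follows from (8). For $\gamma^\epsilon\le L\le3\gamma^{k\ell}$, choose $x$ with $\gamma^{x+\epsilon}\le L\le\gamma^{x+2\epsilon}$. Realize $K_\ell$ as the span of independent standard Gaussian vectors $g_1,\dots,g_\ell$. For each $a$-element set $J$, let $K_J$ be the span of $(g_i)_{i\in J}$.

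A cluster for $K_\ell$ splits into $C\gamma^{Th}$ clusters for $K_J$. Lemma 1(b), with $\delta=1/(2\binom\ell a)$, therefore gives

$$
R_\ell(\mathcal C';L)\le2\,\Big|\mathcal C'\cap\bigcap_JF_x(K_J)\Big|.
$$

By (13) and (27), the expectation is at most $|\mathcal C|\gamma^{-w+O(\epsilon)}$. Multiplying by $L$ proves (12) for $z=\ell$.

### D. The levels $\ell\le z\le T$

If $\ell=0$, take $\mathcal C'=\mathcal C$. In all cases the slopes of $\varphi$ on $[\ell,T]$ are at least $T$. Write $L=\gamma^x$.

If $x\le T(z-\ell)+\epsilon$, apply (22) with $(x-\epsilon)^+$ in place of $x$. This gives (12). When $\ell=0$ it is the only case, because $b(z)\le Tz$.

Otherwise, Lemma 1(b) gives $R_z(\mathcal C';L)\le2R_\ell(\mathcal C';L')$, where $L'=cL\gamma^{-T(z-\ell)}$. Since $b(z)\le k\ell+T(z-\ell)$, we have $2\le L'\le3\gamma^{k\ell}$. The bound at level $\ell$ now yields

$$
L\,\mathbb ER_z(\mathcal C';L)\le|\mathcal C|\gamma^{T(z-\ell)+\varphi(\ell)-d+O(\epsilon)}\le|\mathcal C|\gamma^{\varphi(z)-d+O(\epsilon)}.
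$$

This completes the proof of Proposition 5. ∎

## References

[1] N. Zlatanov, "Random spherical codes at high SNR: Error transitions, fixed-error data rates, and converse gaps," arXiv:2607.14768, 2026.

[2] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[3] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, 2003.

[4] P. Elia, K. R. Kumar, S. A. Pawar, P. V. Kumar, and H.-F. Lu, "Explicit space–time codes achieving the diversity–multiplexing gain tradeoff," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006; arXiv:cs/0602054.

[5] J.-C. Belfiore and G. Rekaya, "Quaternionic lattices for space-time coding," in *Proc. IEEE Inf. Theory Workshop*, 2003.

[6] S. Tavildar and P. Viswanath, "Approximately universal codes over slow-fading channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

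[7] R. Vehkalahti, L. Luzzi, and J.-C. Belfiore, "Shifted inverse determinant sums and new bounds for the DMT of space-time lattice codes," arXiv:1408.1506, 2014.

[8] P. Delsarte, "Bilinear forms over a finite field, with applications to coding theory," *J. Combin. Theory Ser. A*, vol. 25, 1978.

[9] V. Tarokh, N. Seshadri, and A. R. Calderbank, "Space–time codes for high data rate wireless communication: Performance criterion and code construction," *IEEE Trans. Inf. Theory*, vol. 44, no. 2, 1998.

[10] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

[11] L. Guth, N. Solomon, and H. Wang, "Incidence estimates for well spaced tubes," *Geom. Funct. Anal.*, vol. 29, 2019; arXiv:1904.05468.

[12] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, no. 4, 1992.
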